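# Unbiased Nyström estimation and the number of columns needed to recover the spectrum of a kernel matrix

Claude

*Autonomous unpublished manuscript*

**Highlights**

- A recursive leave-one-out correction removes the bias of the Nyström ridge smoother when the ridge is at least 16 times the inverse sampling rate.
- The matrix need only be nonnegative definite with bounded diagonal.
- The minimax rate for recovering its spectral distribution from $m\le n/2$ uniformly sampled columns is determined.
- The threshold for consistency is $n/\log^2 n$ columns.

**Abstract**

Let $K$ be an $n\times n$ nonnegative definite matrix with diagonal entries at most one. The Nyström method approximates $K$ from a random set of its columns. It reproduces the spectrum when $K$ comes from a suitable fixed kernel, and it fails for Wishart matrices. We determine how much of the spectrum the columns contain when nothing further is assumed.

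Suppose first that each column is sampled independently with probability $p\le1/2$. A recursive leave-one-out correction then gives exactly unbiased estimators of $K(K+tI)^{-1}$ and $\log\det(I+K/t)$ for every $t\ge16/p$. The first has bounded second moment on unit vectors, and the second has standard deviation $O(\sqrt{pn}\log(2+pn))$.

We then show that, for large $n$ and $m\le n/2$ uniformly sampled columns, the minimax Wasserstein error for the spectral distribution of $K$ is of order
$$\min\{1,\ \sqrt{n/m}\,/\log n\}.$$
Consistent recovery is therefore possible if and only if $m\gg n/\log^2 n$, whereas the eigenvalues of a rank-$m$ approximation require $m=(1-o(1))n$ in the worst case. The results count columns; polynomial running time is not claimed.

*Keywords:* Nyström approximation; Kernel Gram matrix; Spectrum estimation; Unbiased estimation; Minimax rate; Wishart random matrix

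## 1. Introduction

A kernel matrix $K=[K(X_i,X_j)]_{i,j=1}^n$ is often too large to evaluate. The Nyström method [19,8] reads only the columns $K_{\cdot S}$ indexed by a random set $S$ of $m$ landmarks, and replaces $K$ by $K_{\cdot S}K_{SS}^{-1}K_{S\cdot}$. Chang, Bai, Huang and Hwang [5] studied the convergence of the eigenvalues and eigenvectors of this approximation when the kernel has a fixed spectrum decomposition of trace type. They closed with a Wishart matrix, which has no such decomposition and for which the method fails even at $m=n/2$.

That example leaves open whether the information is missing from the sampled columns or is lost by the formula. This article answers the question for the spectrum as a whole. Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of $M_n=K/n$. We measure the error of a decreasing sequence $\widehat\lambda$ by
$$\|\widehat\lambda-\lambda\|_1=\sum_{k=1}^n|\widehat\lambda_k-\lambda_k|. \tag{1}$$
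This is the Wasserstein distance between the spectral distribution of $K$ and its estimate. Any approximation of rank $m$ has error at least $\sum_{k>m}\lambda_k$, which equals $1-m/n$ when $K=I$.

Sampling algorithms for arbitrary matrices [3,16,4,14] approximate each eigenvalue of $K$ within $\epsilon n$ or $\epsilon\|K\|_F$. Such bounds do not resolve a bulk of eigenvalues of order one.

The closest work on the whole spectrum is that of Kong and Valiant [13]. They recover a bounded covariance spectrum from a sublinear number of samples, assuming that the data are a linear image of independent coordinates. Khetan and Oh [12] estimate spectral moments from sampled entries, and Ameli et al. [1] extrapolate from a submatrix by means of free probability. For discrete distributions on $d$ points, the analogous problem has threshold $d/\log d$ [18,10]. We know of no published result that determines the rate for the columns of an arbitrary kernel matrix.

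Our estimator is built as follows. Let each index belong to $S$ independently with probability $p\le1/2$, and put $\rho=p/(1-p)$. Write $B=K+I$. For every set $S$, define the Nyström approximation of $B$ and its residual by
$$\widehat B_S=B_{\cdot S}B_{SS}^{-1}B_{S\cdot},\qquad R_S=B-\widehat B_S,\qquad \widehat B_\emptyset=0. \tag{2}$$
The matrix $R_S$ is unobserved. For $i\in S$, however, the leave-one-out residual column
$$r_{S,i}=R_{S\setminus i}\,e_i \tag{3}$$
is observed. Define $n\times n$ matrices $Y_S(\tau)$, $\tau\ge0$, by induction on $|S|$:
$$Y_S''=-\rho(\widehat B_S-I)Y_S-\sum_{i\in S}r_{S,i}\,e_i^TY_{S\setminus i},\qquad Y_S(0)=I,\quad Y_S'(0)=0. \tag{4}$$
Only the columns indexed by $S$ enter $Y_S$. Without the sum, (4) is the wave equation with a Nyström approximation in place of $K$. In expectation, the sum restores exactly what that approximation omits.

This article has two aims:

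(i) to show that $Y_S$ is unbiased for a function of $K$, with fluctuations controlled uniformly over $K$; and

(ii) to deduce the optimal rate in (1), together with a matching lower bound.

Several tools are borrowed. Leave-one-out Nyström residuals are used for trace estimation by Epperly, Tropp and Webber [9], and inversion bias is corrected by a different method in [7]. Synthesizing functions of an operator from its wave propagator follows [6]. Lemma 5 is a form of the discrete Skorokhod isometry [15]. Lower bounds from priors with matching moments are standard [20,10], and cycles serve as hard instances for spectrum estimation in [11]. The new ingredients are the recursion (4), its energy estimates, and a construction that hides an eigenvalue from entire columns.

Section 2 states the results, Section 3 proves them, and Section 4 gives two examples.

## 2. Main results

*General assumptions.* Throughout, $K$ belongs to the class $\mathcal K_n$ of $n\times n$ real symmetric nonnegative definite matrices with $K_{ii}\le1$. The matrix is deterministic, and expectations refer to the sampling of columns. A kernel matrix with random design is covered by conditioning on the design. The letters $c,C$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and sd is standard deviation.

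**Theorem 1.** *Let each index belong to $S$ independently with probability $p\in(0,1/2]$. For all $\tau\ge0$ and $y\in\mathbb R^n$,*
$$E\,Y_S(\tau)=\cos\big(\tau\sqrt{\rho K}\big), \tag{5}$$
$$E\,|Y_S(\tau)y|^2\le 2e^{4\tau}|y|^2, \tag{6}$$
$$\operatorname{sd}\{\operatorname{tr}Y_S(\tau)\}\le C\tau^2e^{3\tau}\sqrt{pn}\,\log(2+pn). \tag{7}$$

**Corollary 1.** *In the setting of Theorem 1, let $t\ge16/p$ and $\kappa=\sqrt{\rho t}$. Define*
$$H_S=I-\kappa\int_0^\infty e^{-\kappa\tau}Y_S(\tau)\,d\tau,\qquad G_S=2\int_0^\infty e^{-\kappa\tau}\operatorname{tr}\{I-Y_S(\tau)\}\frac{d\tau}{\tau}.$$
*Then $EH_S=K(K+tI)^{-1}$ and $EG_S=\log\det(I+K/t)$. Moreover, $E|(I-H_S)y|^2\le8|y|^2$, and both $\operatorname{tr}H_S$ and $G_S$ have standard deviation at most $C(pt)^{-1}\sqrt{pn}\log(2+pn)$.*

**Remark 1.** No differential equation is needed to compute $H_S$. The Laplace transform of (4) shows that $Z_S=I-H_S$ solves
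$$\{\widehat B_S+(t-1)I\}Z_S=tI-\rho^{-1}\sum_{i\in S}r_{S,i}\,e_i^TZ_{S\setminus i}.$$
Averages of independent copies of $H_Sy$ converge to the exact kernel ridge fit. At $t=16/p$, the effective dimension $\operatorname{tr}K(K+tI)^{-1}$ can be of order $pn$, and it is estimated with error of order $\sqrt{pn}$, up to a logarithm.

**Theorem 2.** *Let $2\le m\le n$. There is an estimator $\widehat\lambda$, based on $m$ columns sampled uniformly without replacement, such that for every $K\in\mathcal K_n$,*
$$E\|\widehat\lambda-\lambda\|_1\le C\sum_{k=1}^n\min\Big\{\lambda_k,\ \frac{1}{\log m}\sqrt{\frac{\lambda_k}{m}}\Big\}+Cm^{-1/5}. \tag{8}$$

Let $\mathcal R(n,m)=\inf_{\widehat\lambda}\sup_{K\in\mathcal K_n}E\|\widehat\lambda-\lambda\|_1$. The infimum is over all possibly randomized estimators that observe only $m$ uniformly sampled columns and their indices.

**Theorem 3.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $1\le m\le n/2$,*
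$$c\min\Big\{1,\frac{\sqrt{n/m}}{\log n}\Big\}\le\mathcal R(n,m)\le C\min\Big\{1,\frac{\sqrt{n/m}}{\log n}\Big\}. \tag{9}$$
*In particular, $\mathcal R(n,m)\to0$ if and only if $m\log^2n/n\to\infty$.*

**Remark 2.** The bound (8) has no explicit dependence on $n$. If $K$ has rank at most $d$, it is at most $C\sqrt{d/m}/\log m+Cm^{-1/5}$. Hence $m\gg d/\log^2d$ columns suffice, however large $n$ is.

This threshold is also necessary when $d$ divides $n$. Repeat each row and column of a matrix in $\mathcal K_d$ exactly $n/d$ times. The nonzero normalized eigenvalues are unchanged, and $m$ columns of the large matrix can be simulated from $m$ columns of the small one. So the lower bound in (9) applies with $d$ in place of $n$, for $d\ge n_0$ and $m\le d/2$.

**Remark 3.** As written, (4) visits all subsets of $S$, and we do not know a polynomial-time implementation. The lower bound concerns uniform sampling, so it does not cover adaptively chosen columns or estimators that also read the rest of the diagonal. The loss (1) is an average over the eigenvalues of $K$, and we make no claim about individual eigenvectors in the bulk.

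## 3. Technical lemmas

Lemmas 1 and 2 collect properties of the Nyström residual. Lemmas 3 and 4 are energy estimates for (4), and with Lemma 5 they give Theorem 1. Lemma 6 leads from Theorem 1 to Theorem 2. Lemmas 7 and 8 give the lower bound.

Put $\langle u,v\rangle_*=u^TB^{-1}v$. Since $B\succeq I$, we have $|v|_*\le|v|$. Let $V_S$ be the span of the columns $Be_i$, $i\in S$.

**Lemma 1.** *The following hold for every set $S$.*

(a) *If $v\in V_S$, then $\langle v,\widehat B_Sy\rangle_*=v^Ty$ for all $y$, and $|v|_*^2\le\sum_{i\in S}v(i)^2$.*

(b) *The matrix $R_S$ is nonnegative definite, its rows indexed by $S$ vanish, and $R_SB^{-1}R_S=R_S$. For $j\notin S$,*
$$1\le R_S(j,j)\le2,\qquad R_{S\cup j}=R_S-\frac{R_Se_je_j^TR_S}{R_S(j,j)}.$$

(c) *For $i\in S$, the vector $r_{S,i}$ lies in $V_S$, vanishes on $S\setminus i$, and has $i$th coordinate in $[1,2]$. Consequently $|\sum_{i\in S}a_ir_{S,i}|_*^2\le4\sum_{i\in S}a_i^2$.*

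**Proof.** Write $v=B_{\cdot S}\alpha$. Then $\langle v,\widehat B_Sy\rangle_*=\alpha^TB_{S\cdot}y=v^Ty$. Also $|v|_*^2=v_S^TB_{SS}^{-1}v_S\le|v_S|^2$. This proves (a).

The matrix $B^{-1/2}\widehat B_SB^{-1/2}$ is the orthogonal projection onto the span of $B^{1/2}e_i$, $i\in S$. This gives the first three claims of (b), and a Gram–Schmidt step gives the update formula. The number $R_S(j,j)$ is at most $B_{jj}\le2$. It is the reciprocal of a diagonal entry of $(B_{S\cup j,S\cup j})^{-1}\preceq I$, so it is at least one.

Part (c) follows from (b), applied to $S\setminus i$, and from (a). □

Conditioning on whether $i\in S$ gives, for any function $f$,
$$E\sum_{i\in S}f(i,S\setminus i)=\rho\,E\sum_{i\notin S}f(i,S). \tag{15}$$
Call a function $w(S)\ge0$ *decreasing* if it does not increase when $S$ is enlarged. For such $w$ and any family of vectors $y_S$, (15) implies
$$E\,w(S)\sum_{i\in S}y_{S\setminus i}(i)^2\le\rho\,E\,w(S)|y_S|^2. \tag{16}$$

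Let $\omega(S)$ be the smallest number such that
$$\rho|v|^2\le\omega(S)\Big(|v|_*^2+\sum_{i\in S}v(i)^2\Big)\qquad\text{for all }v\in\mathbb R^n.$$

**Lemma 2.** *The function $\omega$ is decreasing, $\rho\|R_S\|\le\omega(S)$, and*
$$\rho|v|^2\le2\omega(S)\sum_{i\in S}v(i)^2\qquad(v\in V_S). \tag{17}$$
*Furthermore, $E\omega(S)^2\le C\log^2(2+pn)$.*

**Proof.** Monotonicity is clear, and (17) follows from Lemma 1(a). Taking $v=R_Sy$ in the definition gives $\rho y^TR_S^2y\le\omega y^TR_Sy$, and hence $\rho\|R_S\|\le\omega$.

For the last claim we use the intrinsic matrix Bernstein inequality [17, Theorem 7.7.1]. Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le a$ and $\sum EZ_i^2\preceq V$. Then, for $x\ge\|V\|^{1/2}+a/3$,
$$P\Big\{\lambda_{\max}\Big(\sum Z_i\Big)\ge x\Big\}\le4\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+ax/3}\Big).$$

Put $x_i=B^{1/2}e_i$ and $\Sigma_S=\sum_{i\in S}x_ix_i^T$. Then $\omega(S)$ is the smallest number with $\rho B\preceq\omega(I+\Sigma_S)$. For $t\ge40$, let
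$$Q=(pB+tI)^{-1/2},\qquad Z_i=(p-1_{i\in S})Qx_ix_i^TQ.$$
We may take $a=2/t$ and $V=(2/t)(pQBQ+e_1e_1^T)$. Then $2/t\le\|V\|\le4/t$ and $\operatorname{tr}V/\|V\|\le1+pn$.

Apply the inequality with $x=1/2$. Outside an event of probability $4(1+pn)e^{-t/35}$ we have $pB\preceq2\Sigma_S+tI$. Since $\rho\le2p$, this implies $\omega\le2t$. Integrating the tail bound completes the proof. □

In the next two lemmas, fix $y\in\mathbb R^n$ and write
$$y_S=Y_S(\tau)y,\qquad z_S=\sum_{i\in S}r_{S,i}\,y_{S\setminus i}(i).$$
Then (4) reads $y_S''=\rho y_S-\rho\widehat B_Sy_S-z_S$. Note that $\rho\le1$.

**Lemma 3.** *For every decreasing $w$,*
$$E\,w(S)|y_S|^2\le2e^{4\tau}|y|^2\,Ew(S).$$

**Proof.** Let $h(\tau)=\cosh(\sqrt\rho\,\tau)$ and $b_S=hy-y_S$. Then
$$b_S''=\rho b_S+\rho\widehat B_Sy_S+z_S,\qquad b_S(0)=b_S'(0)=0.$$
The last two terms of the equation lie in $V_S$, so $b_S\in V_S$. Set
$$\alpha^2=Ew|b_S'|_*^2,\qquad\beta^2=\rho\,Ew|y_S|^2,\qquad\mathcal E=\alpha^2+\beta^2.$$
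The initial value is $\mathcal E_0=\rho|y|^2Ew$.

By Lemma 1(a), $\langle b_S',\widehat B_Sy_S\rangle_*=b_S'^Ty_S$. This term cancels when we differentiate $\mathcal E$, leaving
$$\mathcal E'=2Ew\big\{\rho\langle b_S',b_S\rangle_*+\langle b_S',z_S\rangle_*+\rho h'y^Ty_S\big\}.$$
Lemma 1(c) and (16) give $Ew|z_S|_*^2\le4\beta^2$. Also $|b_S|_*\le|y_S|+h|y|$ and $0\le h'\le h\le e^\tau$. The Cauchy–Schwarz inequality yields
$$\mathcal E'\le6\alpha\beta+2h(\alpha+\beta)\sqrt{\mathcal E_0}\le4\mathcal E+2e^{2\tau}\mathcal E_0.$$
Gronwall's inequality gives $\mathcal E\le2e^{4\tau}\mathcal E_0$. □

The weight $w$ allows us to control rare samples with a large residual without using higher moments of $y_S$. We next bound the effect of adding one landmark.

**Lemma 4.** *For all $\tau\ge0$,*
$$\rho\,E\sum_{j\notin S}|y_{S\cup j}-y_S|^2\le Ce^{5\tau}|y|^2\log^2(2+pn).$$

**Proof.** For $j\notin S$, put $d_{S,j}=y_{S\cup j}-y_S=b_S-b_{S\cup j}\in V_{S\cup j}$. Subtracting the two equations gives
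$$d_{S,j}''=\rho d_{S,j}-\rho\widehat B_{S\cup j}d_{S,j}-\sum_{i\in S}r_{S\cup j,i}\,d_{S\setminus i,j}(i)-g_{S,j}, \tag{18}$$
with zero initial data, where
$$g_{S,j}=\rho(R_S-R_{S\cup j})y_S+R_Se_j\,y_S(j)+\sum_{i\in S}(r_{S\cup j,i}-r_{S,i})\,y_{S\setminus i}(i).$$
The vector $g_{S,j}$ lies in $V_{S\cup j}$. By Lemma 1(b,c), its coordinates on $S\cup j$ are
$$g_{S,j}(i)=-\frac{r_{S,i}(j)^2}{R_{S\setminus i}(j,j)}\,y_{S\setminus i}(i)\qquad(i\in S),$$
$$g_{S,j}(j)=\rho(R_Sy_S)(j)+R_S(j,j)y_S(j)-z_S(j).$$
The fraction is at most $2$ and at most $r_{S,i}(j)^2$. Lemma 1(a) therefore gives
$$|g_{S,j}|_*^2\le2\sum_{i\in S}r_{S,i}(j)^2y_{S\setminus i}(i)^2+3\rho^2(R_Sy_S)(j)^2+12y_S(j)^2+3z_S(j)^2.$$
By (17), $\rho|r_{S,i}|^2\le8\omega$ and $\rho|z_S|^2\le8\omega\sum_{i\in S}y_{S\setminus i}(i)^2$. Hence
$$\rho\sum_{j\notin S}|g_{S,j}|_*^2\le40\,\omega\sum_{i\in S}y_{S\setminus i}(i)^2+(3\omega^2+12)\rho|y_S|^2.$$
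Now apply (16), Lemma 3 with $w=1+\omega^2$, and Lemma 2. We obtain
$$F(\tau):=\rho\,E\sum_{j\notin S}|g_{S,j}|_*^2\le C\rho e^{4\tau}|y|^2\log^2(2+pn).$$

Set
$$\alpha^2=\rho E\sum_{j\notin S}|d_{S,j}'|_*^2,\qquad\beta^2=\rho^2E\sum_{j\notin S}|d_{S,j}|^2,\qquad\mathcal D=\alpha^2+\beta^2.$$
Lemma 1(c) and (15) show that
$$\rho E\sum_{j\notin S}\Big|\sum_{i\in S}r_{S\cup j,i}\,d_{S\setminus i,j}(i)\Big|_*^2\le4\beta^2.$$
Differentiate $\mathcal D$ using (18). The term containing $\widehat B_{S\cup j}$ cancels as before, and
$$\mathcal D'\le6\alpha\beta+2\alpha\sqrt F\le4\mathcal D+F.$$
Since $\mathcal D(0)=0$, we get $\mathcal D\le C\rho\tau e^{4\tau}|y|^2\log^2(2+pn)$. The lemma follows. □

**Lemma 5.** *Let $\varepsilon_i=1$ if $i\in S$, and $\varepsilon_i=-\rho$ otherwise. For any real functions $\xi_i$,*
$$E\Big(\sum_i\varepsilon_i\xi_i(S\setminus i)\Big)^2\le2\rho E\sum_{i\notin S}\xi_i(S)^2+\rho^2E\sum_{\substack{i,j\notin S\\i\ne j}}\{\xi_i(S\cup j)-\xi_i(S)\}^2.$$

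**Proof.** Write $\xi_i$ for $\xi_i(S\setminus i)$, and let $\Delta_jf=f(S\cup j)-f(S\setminus j)$. We have $E\varepsilon_i^2=\rho$ and $E\varepsilon_jf=pE\Delta_jf$. The diagonal terms of the square thus contribute $\rho\sum_iE\xi_i^2$. For $i\ne j$,
$$E\varepsilon_i\varepsilon_j\xi_i\xi_j=p^2E(\Delta_j\xi_i)(\Delta_i\xi_j)\le\tfrac12p^2E\{(\Delta_j\xi_i)^2+(\Delta_i\xi_j)^2\}.$$
Inserting the indicator of $i\notin S$, or of $i,j\notin S$, multiplies these expectations by $1-p$, or by $(1-p)^2$. This gives the stated form. □

**Proof of Theorem 1.** Inequality (6) is Lemma 3 with $w=1$. Since $\widehat B_S-I=K-R_S$ and $R_Se_i=0$ for $i\in S$, equation (4) can be written as
$$Y_S''=-\rho KY_S-\sum_{i=1}^n\varepsilon_iR_{S\setminus i}e_ie_i^TY_{S\setminus i}.$$
Let $\Phi(u)=\int_0^u\cos(v\sqrt{\rho K})\,dv$. This matrix commutes with $B$ and has norm at most $u$. Variation of constants gives
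$$Y_S(\tau)=\cos(\tau\sqrt{\rho K})-\int_0^\tau\sum_i\varepsilon_i\,\Phi(\tau-\sigma)R_{S\setminus i}e_ie_i^TY_{S\setminus i}(\sigma)\,d\sigma. \tag{19}$$
Each $\varepsilon_i$ is centered and independent of $S\setminus i$. This proves (5).

Fix $\sigma$, and abbreviate $\Phi=\Phi(\tau-\sigma)$ and $U_S=Y_S(\sigma)B^{1/2}$. The trace of the integrand in (19) is $\sum_i\varepsilon_i\xi_i(S\setminus i)$, where
$$\xi_i(S)=e_i^TU_S\,\Phi B^{-1/2}R_Se_i.$$
By Lemma 1(b), for $j\notin S$,
$$|R_Se_i|_*^2\le2,\qquad|(R_{S\cup j}-R_S)e_i|_*^2\le R_S(i,j)^2.$$
It follows that $\xi_i(S)^2\le2\|\Phi\|^2|e_i^TU_S|^2$ and
$$\{\xi_i(S\cup j)-\xi_i(S)\}^2\le\|\Phi\|^2\big\{4|e_i^T(U_{S\cup j}-U_S)|^2+2|e_i^TU_S|^2R_S(i,j)^2\big\}.$$
Also $\rho\sum_jR_S(i,j)^2\le2\rho\|R_S\|\le2\omega$. Lemma 5 bounds the second moment of the trace of the integrand by
$$C\rho\|\Phi\|^2\Big\{E(1+\omega)\|U_S\|_F^2+\rho E\sum_{j\notin S}\|U_{S\cup j}-U_S\|_F^2\Big\}.$$
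Apply Lemmas 3 and 4 to each column of $B^{1/2}$, and use Lemma 2 and $\operatorname{tr}B\le2n$. The last expression is at most
$$C(\tau-\sigma)^2e^{5\sigma}\,pn\log^2(2+pn).$$
Minkowski's inequality in (19) gives (7). □

**Proof of Corollary 1.** We have $\kappa\ge4$. Every set $S$ has positive probability, so (6) implies $\|Y_S(\tau)\|=O(e^{2\tau})$ for each $S$. Also $I-Y_S=O(\tau^2)$ near zero. Both integrals therefore converge.

Their means follow from (5) and the identities
$$\kappa\int_0^\infty e^{-\kappa\tau}\cos(a\tau)\,d\tau=\frac{\kappa^2}{\kappa^2+a^2},\qquad2\int_0^\infty e^{-\kappa\tau}\frac{1-\cos a\tau}{\tau}\,d\tau=\log\Big(1+\frac{a^2}{\kappa^2}\Big).$$
The moment bounds follow from (6), (7) and Minkowski's inequality, since $\kappa/(\kappa-2)\le2$ and $\kappa-3\ge\kappa/4$. □

By (7), times up to a small multiple of $\log m$ can be used. They resolve the square roots of the eigenvalues of $\rho K$ to within order $1/\log m$. This is the origin of the factor $\log^2m$.

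Fix an even real Schwartz function $\varphi$ whose transform $\widehat\varphi(\tau)=\int\varphi(x)\cos(\tau x)\,dx$ is supported in $[-1,1]$, with $\widehat\varphi(0)=1$. Put $\varphi_L(x)=L\varphi(Lx)$ and $f_a(x)=\operatorname{sign}(x)1_{|x|<a}$.

**Lemma 6.** *For $a\ge0$ and $L>0$,*
$$(f_a*\varphi_L)(x)=\frac2\pi\int_0^L\widehat\varphi(\tau/L)(1-\cos a\tau)\frac{\sin\tau x}{\tau}\,d\tau,$$
$$\int_{\mathbb R}|(f_a*\varphi_L)(x)-f_a(x)|\,|x|\,dx\le C\min\{a^2,a/L\}.$$

**Proof.** The identity is Fourier inversion.

For any shift $u$, we have $\int|f_a(x-u)-f_a(x)||x|\,dx\le4|u|(a+|u|)$. Integrating against $|\varphi_L(u)|$ gives $C(a/L+L^{-2})$. This settles the case $a\ge1/L$.

For $a<1/L$, use $\int|f_a(x)||x|\,dx=a^2$ and
$$(f_a*\varphi_L)(x)=-\int_0^a\int_{-v}^v\varphi_L'(x+u)\,du\,dv.$$
For $|u|\le1/L$ we have $\int|\varphi_L'(x+u)||x|\,dx\le C$. The bound $Ca^2$ follows. □

**Proof of Theorem 2.** Take $p=m/(2n)$, so that $m/2\le\rho n\le m$. Draw $N$ from the binomial distribution with parameters $n,p$. If $N>m$, return zero. This event has probability at most $e^{-m/6}$, and the error on it is at most one. Otherwise retain $N$ of the $m$ columns, chosen uniformly. It therefore suffices to analyze an estimator under the independent sampling of Theorem 1.

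Let $a_k=\sqrt{\rho n\lambda_k}$ and $\nu(x)=\#\{k:a_k>x\}$. Choose $L=(\log m)/100$ and $x_0=m^{1/8}$. Define
$$\widehat\nu(x)=\frac2\pi\int_0^L\widehat\varphi(\tau/L)\operatorname{tr}\{I-Y_S(\tau)\}\frac{\sin\tau x}{\tau}\,d\tau\qquad(0<x\le x_0).$$
For $x>x_0$, let $\widehat\nu(x)$ be the number of eigenvalues of $\rho(\widehat B_S-I)$ exceeding $x^2$. With $\chi(u)=\min\{1,\max\{u,0\}\}$, set
$$\widehat\lambda_k=\frac1{\rho n}\int_0^\infty\chi\{\widehat\nu(x)-k+1\}\,2x\,dx.$$
The same formula with $\nu$ in place of $\widehat\nu$ returns $\lambda_k$. Since $\sum_k|\chi(u-k+1)-\chi(v-k+1)|\le|u-v|$,
$$\|\widehat\lambda-\lambda\|_1\le\frac1{\rho n}\int_0^\infty|\widehat\nu(x)-\nu(x)|\,2x\,dx. \tag{20}$$

On $(0,x_0]$, equation (5) and Lemma 6 give $E\widehat\nu=\sum_kf_{a_k}*\varphi_L$. The bias thus contributes at most $C(\rho n)^{-1}\sum_k\min\{a_k^2,a_k/L\}$ to (20). This is the first term of (8).

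By (7), $\operatorname{sd}\widehat\nu(x)\le Cm^{0.53}\log^2m$ on this interval. The fluctuation contributes at most $Cm^{-0.22}\log^2m$ in expectation.

At most $\rho n/x_0^2$ of the $a_k$ exceed $x_0$. By Weyl's inequality, the $k$th eigenvalue of $\rho(\widehat B_S-I)$ lies in $[a_k^2-\omega,a_k^2]$. The range $x>x_0$ therefore contributes at most $E\omega/x_0^2\le Cm^{-1/4}\log m$. The last two contributions are $O(m^{-1/5})$. □

We turn to the lower bound. We first construct two distributions for an eigenvalue, and then show that columns cannot distinguish them.

**Lemma 7.** *Let $q$ be a positive integer and $75\le\Lambda\le q^2$. There are probability measures $\pi_0,\pi_1$ on $[0,1]$ and a finite set $\Gamma\supset\{0,1/2,1\}$ such that:*

(a) *their first $q$ moments agree, and their mean is at most $3/(2\Lambda)$;*

(b) *$\pi_0(\Gamma)=1$ and $\pi_1\{t:\operatorname{dist}(t,\Gamma)\ge c/(q\sqrt\Lambda)\}\ge c$.*

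**Proof.** Put $u=\lceil\sqrt\Lambda\rceil\le q$, $N=8q$, and
$$W(\theta)=\Big(\frac{\sin(u\theta/2)}{\sin(\theta/2)}\Big)^4.$$
This trigonometric polynomial has degree $2u-2$ and average $u(2u^2+1)/3$. Consider the points $\theta_l=\pi l/N$, $0\le l<2N$. Let $\pi_0$ be the law of $t=\sin^2(\theta_l/2)$ when an even $l$ is drawn with weight proportional to $W(\theta_l)$. Define $\pi_1$ in the same way with odd $l$. Let $\Gamma$ consist of the values of $t$ at all even $l$.

Both grids average trigonometric polynomials of degree less than $N$ exactly. So the first $q$ moments of both measures equal those obtained from the density proportional to $W$. Since $\sin^2(u\theta/2)/\sin^2(\theta/2)$ has average $u$, their mean is at most $3/(2u^2+1)$. This proves (a).

At least $N/(8u)$ odd points lie in $[\pi/(2u),\pi/u]$. Each has weight at least $4u^4/\pi^4$, and the total weight is at most $Nu^3$. These points therefore have probability at least $c$. For such a point $\theta$, the nearest elements of $\Gamma$ correspond to $\theta'=\theta\pm\pi/N$. They are at distance
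$$\sin\{(\theta+\theta')/2\}\sin\{\pi/(2N)\}\ge c/(uN).$$
This proves (b). □

**Lemma 8.** *Let $J\ge1$ be an integer, $D=11J+1$, and $s>3D$. Let*
$$A=O\operatorname{diag}(t_1,\ldots,t_s)O^T,$$
*where $O$ is Haar distributed on the orthogonal group. Suppose that three groups of $D$ eigenvalues are fixed at $0$, $1/2$ and $1$. One further eigenvalue $t$ is random and independent of $O$, and the rest are fixed.*

*If the law of $t$ is changed between two distributions on $[0,1]$ with the same first $30J$ moments, then the law of any $J$ specified columns of $A$ changes by at most $6e^{-J/3}$ in total variation.*

**Proof.** Let $T$ index the columns. The law of $A$ is invariant under rotations of the coordinates outside $T$. Given $A_{TT}$ and $(A^2)_{TT}$, the block $A_{T^cT}$ is therefore a uniformly rotated matrix with Gram matrix $(A^2)_{TT}-A_{TT}^2$. It suffices to compare the laws of the pair $(A_{TT},(A^2)_{TT})$.

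Represent the rows of $O$ indexed by $T$ as $(GG^T)^{-1/2}G$, where $G$ has independent standard normal columns $g_l\in\mathbb R^J$. The pair is a function of the three sums
$$\sum_lt_l^{\,k}g_lg_l^T,\qquad k=0,1,2. \tag{21}$$
Let $g$ be the column attached to $t$. Let $W_0,W_1,W_2$ be the sums of $g_lg_l^T$ over the three groups. These are independent Wishart matrices with $D$ degrees of freedom.

The Lagrange polynomials for the nodes $0,1/2,1$ are
$$\ell_0(t)=(1-t)(1-2t),\qquad\ell_1(t)=4t(1-t),\qquad\ell_2(t)=t(2t-1).$$
On $[0,1]$ they take values in $[-1/8,1]$, and they sum to one. Put $V_i=W_i+\ell_i(t)gg^T$. Quadratic interpolation is exact for $1,t,t^2$. Hence the sums (21) are functions of $V_0,V_1,V_2$ and the remaining Gaussian columns, and these functions do not involve $t$. So it suffices to compare the laws of $(g,V_0,V_1,V_2)$.

Consider the set
$$\mathcal G=\{V_i\succ0\text{ and }g^TV_i^{-1}g<1\text{ for }i=0,1,2\}.$$
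On $\mathcal G$ we have $V_i-\ell_i(t)gg^T\succ0$ for every $t\in[0,1]$. The Wishart density is proportional to $(\det W)^{5J}e^{-\operatorname{tr}W/2}$ [2]. Since $\sum_i\ell_i=1$, the joint density on $\mathcal G$ given $t$ is a factor free of $t$ multiplied by
$$\prod_{i=0}^2\{1-\ell_i(t)\,g^TV_i^{-1}g\}^{5J}.$$
This is a polynomial in $t$ of degree at most $30J$. The two mixtures therefore agree exactly on $\mathcal G$.

By the Sherman–Morrison formula, $\mathcal G$ holds whenever all three numbers $g^TW_i^{-1}g$ are below $1/2$. Each is distributed as a ratio $\chi_J^2/\chi_{10J+2}^2$ of independent chi-squared variables [2]. Chernoff's bound gives
$$P(\mathcal G^c)\le3\{P(\chi_J^2\ge3J)+P(\chi_{10J}^2\le6J)\}\le6e^{-J/3}.\qquad\square$$

**Proof of Theorem 3.** *Upper bound.* The zero estimator has error at most one, which suffices when $m<\sqrt n$. For $m\ge\sqrt n$, use Theorem 2 and $\sum_k\sqrt{\lambda_k}\le\sqrt n$.

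*Reduction to testing.* For a set $\Gamma'\subset\mathbb R$, the function $\Psi(\lambda)=\sum_k\operatorname{dist}(\lambda_k,\Gamma')$ is 1-Lipschitz for (1). Suppose that two priors on $K$ satisfy the following conditions.

- With probability $1-o(1)$, $K\in\mathcal K_n$ under each prior.
- With probability $1-o(1)$, $\Psi=0$ under the first prior and $\Psi\ge\Delta$ under the second.
- The two laws of the observations are at total variation distance $o(1)$.

The test that compares $\Psi(\widehat\lambda)$ with $\Delta/2$ has error probabilities summing to at least $1-o(1)$. Hence $\mathcal R(n,m)\ge\Delta/5$ for large $n$. All $o(1)$ terms below are uniform in $m$.

*The range $m\le n/300$.* Extra columns can only help, so we may assume $m\ge n/\log^2n$. Set
$$J=\lceil6\log n\rceil,\qquad D=11J+1,\qquad s=\Big\lfloor\frac{Jn}{4m}\Big\rfloor,\qquad\Lambda=s/J,\qquad q=30J.$$
Then $75\le\Lambda\le q^2$, $\Lambda\ge n/(5m)$, and $6D\le s=o(n)$. Take $\pi_0,\pi_1,\Gamma$ from Lemma 7.

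Let $K$ be block diagonal, with $\lfloor n/s\rfloor$ independent blocks of size $s$ and zeros on the remaining indices. Each block is $(\Lambda/168)A$, where $A$ is Haar rotated and has $D$ eigenvalues at each of $0,1/2,1$. Its other $s-3D$ eigenvalues are independent draws from $\pi_0$ under the first prior, and from $\pi_1$ under the second.

We first check the diagonal. A diagonal entry of $A$ is distributed as $\sum t_l\gamma_l^2/\sum\gamma_l^2$, with independent standard normal $\gamma_l$. Since $(1-t/2)^{-1/2}\le1+t$ on $[0,1]$,
$$E\exp\Big(\tfrac14\sum_lt_l\gamma_l^2\Big)\le\exp\Big(\sum_lEt_l\Big)\le e^{20J}.$$
The numerator thus exceeds $84J$ with probability at most $e^{-J}$. The denominator falls below $s/2$ with probability at most $e^{-J}$. A union bound gives $K\in\mathcal K_n$ with probability at least $1-2ne^{-J}$.

Next take $\Gamma'=\Lambda\Gamma/(168n)$. Under the first prior, $\Psi=0$. Under the second, Lemma 7(b) and the law of large numbers give, with probability $1-o(1)$,
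$$\Psi\ge c\sqrt\Lambda/q\ge c'\sqrt{n/m}/\log n.$$

It remains to compare the observations. A given block contains at least $J$ sampled indices with probability at most $\binom sJ(m/n)^J\le(e/4)^J$. With probability $1-o(1)$, this happens in no block. Condition on such a sample, and reveal extra columns so that exactly $J$ are seen in each block.

Now change the laws of the random eigenvalues from $\pi_0$ to $\pi_1$ one at a time. Conditioning on all the others and applying Lemma 8 bounds each step by $6e^{-J/3}$ in total variation. There are at most $n$ steps, so the total is at most $6/n$. This proves the lower bound in this range.

*The range $n/300<m\le n/2$.* Use blocks of even size $s=2\lceil10\log n\rceil$. Each block equals $I/2+A/4$, where $A$ is the signed adjacency matrix of a cycle, and the remaining indices carry zeros. These matrices belong to $\mathcal K_n$. The signs in each cycle are uniform subject to their product being $+1$ under the first prior and $-1$ under the second.

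The block eigenvalues in the two cases are
$$\tfrac12+\tfrac12\cos(2\pi j/s)\qquad\text{and}\qquad\tfrac12+\tfrac12\cos\{(2j+1)\pi/s\},\qquad0\le j<s.$$
The first set contains zero. A fixed fraction of the second set is at distance at least $c/s$ from it. Thus we may take $\Delta=c/\log n$.

Examine $s/2$ disjoint edges of a cycle in turn. For large $n$, each has conditional probability at least $1/5$ that neither endpoint is sampled. So every cycle has such an edge, except with probability at most $n(4/5)^{s/2}=o(1)$. On that event, the observed signs are independent and uniform under both priors. This completes the proof. □

## 4. Examples

**Example 1 (Wishart matrix).** Let $K=XX^T/(2n)$, where $X$ is an $n\times n$ standard normal matrix. Up to the factor two, this is the second example of [5]. It belongs to $\mathcal K_n$ with probability tending to one.

By the Marchenko–Pastur law, every approximation of rank $m\le n/2$ has error (1) bounded away from zero in probability. The estimator of Theorem 2 has error $O_p(1/\log n)$ at $m=\lfloor n/2\rfloor$, and it is consistent whenever $m\gg n/\log^2n$. It makes no use of the Gaussian model. At $m=\sqrt n$, the other scaling tried in [5], Theorem 3 shows that no method is consistent over all of $\mathcal K_n$.

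**Example 2 (The landmark block is not enough).** Let $X_1,\ldots,X_n$ be independent draws from a distribution on $d$ points, and let $K_{ij}=1_{X_i=X_j}$. The nonzero eigenvalues of $M_n$ are the empirical frequencies. As $n\to\infty$, they converge to the sorted probabilities.

The landmark block $K_{SS}$ is a function of $m$ independent draws. By [10, Corollary 2], the sorted probabilities can be estimated consistently from such draws, uniformly over distributions, only if $m\gg d/\log d$. With the full columns, Theorem 2 needs only $m\gg d/\log^2d$, and this holds for every matrix in $\mathcal K_n$ of rank at most $d$. The rows outside the landmark block therefore reduce the worst-case number of landmarks by at least a factor of order $\log d$.

## Notation

- $\mathcal K_n$: nonnegative definite $n\times n$ matrices with diagonal at most one.
- $\lambda_k$: the $k$th largest eigenvalue of $M_n=K/n$.
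- $p$, $\rho$: the sampling probability and its odds $p/(1-p)$.
- $B$, $\widehat B_S$, $R_S$: the matrix $K+I$, its Nyström approximation, and the residual.
- $r_{S,i}$: the leave-one-out residual column (3).
- $Y_S(\tau)$: the solution of (4).
- $V_S$: the span of the columns of $B$ indexed by $S$.
- $|v|_*^2=v^TB^{-1}v$; $v(i)$ is the $i$th coordinate of $v$.
- $\mathcal R(n,m)$: the minimax error (1) from $m$ uniformly sampled columns.

## References

[1] S. Ameli, C. van der Heide, L. Hodgkinson, M.W. Mahoney, Spectral estimation with free decompression, arXiv:2506.11994, 2025.

[2] T.W. Anderson, An Introduction to Multivariate Statistical Analysis, third ed., Wiley, 2003.

[3] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray, Sublinear time eigenvalue approximation via random sampling, Algorithmica 86 (2024).

[4] R. Bhattacharjee, C. Musco, D. Rutkowski, Sublinear time eigenvector approximation via column sampling, arXiv:2608.00840, 2026.

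[5] L.-B. Chang, Z. Bai, S.-Y. Huang, C.-R. Hwang, Asymptotic error bounds for kernel-based Nyström low-rank approximation matrices, Journal of Multivariate Analysis 120 (2013) 102–119.

[6] J. Cheeger, M. Gromov, M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, Journal of Differential Geometry 17 (1982) 15–53.

[7] M. Dereziński, M.W. Mahoney, Distributed estimation of the inverse Hessian by determinantal averaging, in: Advances in Neural Information Processing Systems 32, 2019.

[8] P. Drineas, M.W. Mahoney, On the Nyström method for approximating a Gram matrix for improved kernel-based learning, Journal of Machine Learning Research 6 (2005) 2153–2175.

[9] E.N. Epperly, J.A. Tropp, R.J. Webber, XTrace: making the most of every sample in stochastic trace estimation, SIAM Journal on Matrix Analysis and Applications 45 (2024) 1–23.

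[10] Y. Han, J. Jiao, T. Weissman, Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance, in: Conference on Learning Theory, 2018.

[11] Y. Jin, C. Musco, A. Sidford, A.V. Singh, Moments, random walks, and limits for spectrum approximation, in: Conference on Learning Theory, 2023.

[12] A. Khetan, S. Oh, Spectrum estimation from a few entries, Journal of Machine Learning Research 20 (2019).

[13] W. Kong, G. Valiant, Spectrum estimation from samples, Annals of Statistics 45 (2017) 2218–2247.

[14] N. Menand, E. Waingarten, D.P. Woodruff, Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation, arXiv:2612.02178, 2026.

[15] N. Privault, Stochastic analysis of Bernoulli processes, Probability Surveys 5 (2008) 435–483.

[16] W. Swartworth, D.P. Woodruff, Tight sampling bounds for eigenvalue approximation, in: ACM–SIAM Symposium on Discrete Algorithms, 2025.

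[17] J.A. Tropp, An introduction to matrix concentration inequalities, Foundations and Trends in Machine Learning 8 (2015) 1–230.

[18] G. Valiant, P. Valiant, Estimating the unseen: improved estimators for entropy and other properties, Journal of the ACM 64 (2017).

[19] C. Williams, M. Seeger, Using the Nyström method to speed up kernel machines, in: Advances in Neural Information Processing Systems 13, 2001, pp. 682–688.

[20] Y. Wu, P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Transactions on Information Theory 62 (2016) 3702–3720.
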